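\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}
\title{Stochastic Gradient Descent with few loss evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With Polyak's learning rate, stochastic gradient descent (SGD) adapts to an unknown strong convexity constant $\mu$, at the cost of evaluating the exact optimality gap at every step. We determine how many evaluations are needed. Suppose that the smoothness constant $L$, the noise variance $\sigma^2$ and the horizon $T\ge\kappa\log^4\kappa$ are known, that $L/\kappa\le\mu\le L$, and that the initial gap is at most $\sigma^2/L$. If the nonnegative scalar learning rates may be revised at only $m$ checkpoints, then the best worst-case bound on the mean squared distance of $x_T$ to the minimizer is $(\frac14\ell+\bO(\log\ell))\,\sigma^2/(\mu^2T)$. Here $\ell$ is the $(m+1)$-fold logarithm of $\kappa$, truncated below at $2$. The upper bound uses one value of the gap per checkpoint. The lower bound holds even if each checkpoint reveals all past values and exact gradients. So, up to an additive constant, $\log^*\kappa$ evaluations are necessary and sufficient for a bounded rate constant.
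\end{abstract}
\maketitle

\section{Introduction}
Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and minimum value $f^*$. Stochastic gradient descent \cite{RM51} is the iteration
\begin{equation}\label{SGD}\tag{SGD}
x_{k+1}=x_k-h_k(\nabla f(x_k)+e_k),
\end{equation}
where $h_k\ge0$ and the error $e_k$ has mean zero and variance $\sigma^2$. A schedule $h_k\approx1/(\mu k)$ gives a mean squared error of order $\sigma^2/(\mu^2k)$, but it has to be tuned to $\mu$. Oberman and Prazeres \cite{OP19} removed the tuning with a stochastic version of Polyak's learning rate \cite{Pol87},
\begin{equation}\label{SPLR}\tag{SPLR}
h_k=2\,\frac{f(x_k)-f^*}{|\nabla f(x_k)|^2+\sigma^2}.
\end{equation}
When $f(x_0)-f^*\le\sigma^2/L$, their analysis gives\footnote{With $q_0=|x_0-x^*|^2/2$, their proof yields the constant $\alpha_P=2\mu^2/(\sigma^2+2\mu(L-\mu)q_0)$. The printed statement has $\mu^2$ in place of $\mu$ in front of $(L-\mu)$. We quote \eqref{OP} only for comparison.}
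\begin{equation}\label{OP}
\E|x_k-x^*|^2\le\frac{3\sigma^2}{\mu^2k}.
\end{equation}

The rule \eqref{SPLR} needs the exact loss at every step. For an empirical risk, this means a pass through the data for each mini-batch. A remark in \cite{OP19} proposes refreshing the learning rate only periodically, and gives no guarantee for doing so. In this article we ask how far the number of evaluations can be reduced, by any choice of learning rates, and what is lost in the rate constant.

We allow the learning rates to be planned anew at $m$ \emph{checkpoints}. Assume that $L$, $\sigma$ and the horizon $T\ge\kappa\log^4\kappa$ are known, that $L/\kappa\le\mu\le L$, and that the initial gap is at most $\sigma^2/L$. Theorem~\ref{thm:main} shows that the best worst-case bound is
\begin{equation}\label{informal}
\E|x_T-x^*|^2\le\Big(\frac\ell4+\bO(\log\ell)\Big)\frac{\sigma^2}{\mu^2T},
\qquad \ell=\underbrace{\log\cdots\log}_{m+1}\kappa,
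\end{equation}
where the logarithms are truncated below at $2$. Thus each evaluation replaces the rate constant, roughly, by its logarithm. The $T$ evaluations in \eqref{SPLR} can be cut to $\log^*\kappa$ at the cost of a universal factor, and essentially no further. Up to a universal factor, the lower bound persists for i.i.d.\ isotropic Gaussian noise and for any output computed from the run, including averages (Theorem~\ref{thm:iid}). If the bound is required at all times $\sqrt T\le k\le T$, with $T\ge\kappa^4$ and $\kappa$ large, the number of evaluations needed is instead of order $\log T$ (Theorem~\ref{thm:any}).

The iterated logarithm arises as follows. A schedule fixed in advance must divide its steps among $\log\kappa$ scales, and so it loses a factor $\log\kappa$. One evaluation afterwards identifies the right scale up to that factor, which leaves only $\log\log\kappa$ scales to cover. Conversely, any schedule neglects some scale, and at that scale the iterates never enter a certain ball around the minimizer. Inside the ball we hide a flatter well, and then we repeat the construction.

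Earlier work treats the two ends of this trade-off. Without evaluations, Juditsky and Nesterov \cite{JN14} adapt to $\mu$ with a multistage method that loses a factor $\log T$ in function value. Exponentially decaying schedules also adapt up to logarithms \cite{LZO21}. For least squares, Ge, Kakade, Kidambi and Netrapalli \cite{GKKN19} obtain the factor $\log\kappa$ by running a polynomial schedule before a geometric one. They also show that a predetermined schedule cannot be near optimal at all times. Shen and Li \cite{SL26} obtain a logarithmic lower bound for batch allocation on quadratics by counting scales. So a logarithm is to be expected for $m=0$, and our main contribution is the case $m\ge1$. At the other end, stochastic Polyak methods such as \cite{LVLL21,GGL25} consult a loss value at every step. Carmon and Hinder \cite{CH22} adapt to $\mu$ up to double logarithms, for bounded gradients, by restarting and comparing several runs. Their lower bounds \cite{CH24} concern an unknown distance or Lipschitz constant. We do not know of an earlier trade-off between the number of evaluations and the rate constant of SGD.

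Our proofs borrow several ideas. The upper bound uses the schedules of \cite{JN14,GKKN19} and the last-iterate analysis of \cite{SZ13,ZG23,DCMM23}. Changing a function where it has not been queried goes back to \cite{NY83}. Iterated logarithms also govern best-arm identification with few rounds of adaptivity \cite{AAAK17}, where the hard instances are recursive as well.

The lower bounds concern a single trajectory of \eqref{SGD}. They do not cover momentum, preconditioning, or restarts from other points. The upper bounds use $L$, which \eqref{SPLR} does not need.

\subsubsection*{Contents}
We first define the model. Section~\ref{sec:fixed} collects upper and lower estimates for a schedule fixed in advance. Section~\ref{sec:main} states and proves the results for $m$ checkpoints. Section~\ref{sec:any} compares them with the guarantee \eqref{OP}, which holds at every iteration.

\subsection{Notation and Standard Inequalities}
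Fix $L,\sigma>0$, $\kappa\ge2$ and an integer $T\ge1$.

\begin{definition}
A \emph{problem} consists of the following data.
\begin{itemize}
\item An $L$-smooth, $\mu$-strongly convex function $f:\R^d\to\R$, with $L/\kappa\le\mu\le L$ and $d$ arbitrary.
\item A starting point with $f(x_0)-f^*\le\sigma^2/L$.
\item A noise law at each point of $\R^d$, with mean zero and second moment $\sigma^2$. Given the past, $e_k$ is drawn from the law at $x_k$.
\end{itemize}
The \emph{record} at time $t$ lists $x_k$, $f(x_k)-f^*$ and $\nabla f(x_k)$ for $k\le t$, and $e_k$ for $k<t$.
\end{definition}

\begin{definition}
A \emph{rule with $m$ checkpoints} runs \eqref{SGD} in $m+1$ blocks, with endpoints $0=t_0\le t_1\le\dots\le t_{m+1}=T$. At time $t_{j-1}$ it fixes block $j$, that is, the time $t_j$ and all rates $h_k\ge0$ with $t_{j-1}\le k<t_j$. The first block depends only on $L,\sigma,\kappa,T,d$ and a random seed. In a \emph{loss rule}, each later block may also depend on the gaps $f(x_{t_i})-f^*$ at the checkpoints $t_1,t_2,\dots$ reached so far. In an \emph{informed rule}, it may depend on the whole current record.
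\end{definition}

The optimal rate constant for loss rules is
\[
R^{\mathrm{loss}}_m=\inf_{\text{rules}}\ \sup_{\text{problems}}\ \frac{\mu^2T}{\sigma^2}\,\E|x_T-x^*|^2 .
\]
We define $R^{\mathrm{info}}_m$ in the same way for informed rules, so that $R^{\mathrm{info}}_m\le R^{\mathrm{loss}}_m$. Logarithms are natural. Put
\[
\ell_0=\kappa,\qquad \ell_{j+1}=\max\{\log\ell_j,2\},
\]
and let $\log^*\kappa$ be the least $j$ with $\ell_j=2$. The letters $c,C$ denote positive universal constants, which may change from line to line. We write $\ell_*$ for a sufficiently large universal constant, and $\Ball(r)$ for the closed ball of radius $r$ about the origin.

In all proofs we take $L=\sigma=1$. This is achieved by replacing $f(x)$ with $L\sigma^{-2}f(\sigma x/L)$, which leaves the rate constants unchanged. Write
\[
u_k=\E|x_k-x^*|^2,\qquad \Delta_k=\E[f(x_k)-f^*].
\]
Strong convexity and smoothness give
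\begin{equation}\label{sandwich}
\mu u_k/2\le\Delta_k\le u_k/2 .
\end{equation}
For $0\le h\le1$, the map $x\mapsto x-h\nabla f(x)$ is $(1-\mu h)$-Lipschitz. Hence deterministic rates $h_k\in[0,1]$ satisfy
\begin{equation}\label{contract}
u_{k+1}\le(1-\mu h_k)^2u_k+h_k^2 .
\end{equation}
Estimates for deterministic rates will also be applied inside a block, conditionally on the past, with time counted from the start of the block.

\section{Stochastic Gradient Descent with a Predetermined Schedule}\label{sec:fixed}
This section contains the estimates needed for $m=0$. They are used again for the first and last blocks when $m\ge1$. We begin with a schedule tuned to the smallest possible $\mu$.

\begin{lemma}\label{lem:warm}
Let $h_k=2\kappa/(k+2\kappa)$. On every problem, $u_n\le4\kappa/(\mu n)$ and $\Delta_n\le2\kappa^2/n$.
\end{lemma}
\begin{proof}
We show by induction that $u_k\le2h_k/\mu$. For $k=0$ this follows from \eqref{sandwich}. Then
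\begin{align*}
u_{k+1}&\le\frac{2h_k}{\mu}\Big(1-\frac{\mu h_k}2\Big)&&\text{by \eqref{contract}}\\
&\le\frac{2h_k}{\mu}\Big(1-\frac1{k+2\kappa}\Big)\le\frac{2h_{k+1}}\mu&&\text{since $\mu\ge1/\kappa$.}
\end{align*}
The bound on $\Delta_n$ follows from \eqref{sandwich}.
\end{proof}

The constant $1/4$ in the upper bound comes from exponential decay.

\begin{lemma}\label{lem:exp}
Let $D\ge0$, $B\ge3$ and $0<\delta\le1$. Suppose that $u_0\le2D/\mu$ and $\mu\delta n\ge\log^2B$. Use the rates
\[
h_k=\min\{\delta,4D\}(1-\epsilon)^k,\qquad\epsilon=\frac{\log B}{n}.
\]
Then
\[
u_n\le\frac{\log B}{(2-\delta)^2\mu^2n}+\frac{6D}{\mu B}.
\]
\end{lemma}
\begin{proof}
The hypotheses give $\epsilon<1$. Let $a=1/((2-\delta)\mu)$ and $v_k=ah_k+\epsilon a^2$. Since $\mu h_k\le\delta$, we have $(1-\mu h_k)^2\le1-h_k/a$. Therefore
\[
(1-\mu h_k)^2v_k+h_k^2\le v_k-\epsilon ah_k=v_{k+1}.
\]
By \eqref{contract},
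\[
u_n\le v_n+(u_0-v_0)_+\prod_{k<n}(1-\mu h_k)^2,
\qquad\text{where}\quad v_n\le\epsilon a^2+\frac{4D}{\mu B}.
\]
If $4D\le\delta$, then $v_0\ge2D/\mu\ge u_0$. Otherwise $\sum_{k<n}h_k\ge\delta n/(2\log B)$, and the product is at most $\exp(-\mu\delta n/\log B)\le1/B$.
\end{proof}

For the converse, consider a quadratic of curvature $\nu$ on which the algorithm starts to act at some time $\theta$. The first term in \eqref{calE} below is the variance. The second is what remains of an initial offset.

\begin{lemma}\label{lem:last}
Let $\ell\ge\ell_*$, $T\ge e^\ell$ and $n\le T$, and fix $h_0,\dots,h_{n-1}\ge0$. For $\nu>0$ and $0\le\theta\le n$, put $b_k=\nu h_k$, $P_k=\prod_{k\le i<n}(1-b_i)$ and
\begin{equation}\label{calE}
\mathcal E(\nu,\theta)=\sum_{\theta\le k<n}b_k^2P_{k+1}^2+\frac{\ell^4}{T}P_\theta^2\,\mathbf 1\{b_k\le1\text{ for all }k\ge\theta\}.
\end{equation}
If $\log\nu$ is uniform on an interval of length $w\le\ell$, then
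\[
\E\min_\theta T\mathcal E(\nu,\theta)\ge\frac w4-C.
\]
\end{lemma}
\begin{proof}
Let $\tau_k=\sum_{k\le i<n}b_i$ and $M(\nu)=\sum_{k<n}\tau_k^2e^{-2\tau_k}$. Each $\tau_k$ is proportional to $\nu$, and $\int_0^\infty\tau e^{-2\tau}d\tau=1/4$. Hence
\begin{equation}\label{meanM}
\E M(\nu)\le\frac{T}{4w}.
\end{equation}

Fix $\nu$ and $\theta$. Let $p$ be the least index in $[\theta,n]$ such that $\tau_p\le\log\ell$ and $b_k\le\ell^{-2}$ for all $k\ge p$. It exists because $n$ qualifies. Using $1-b\ge e^{-b-b^2}$ for $0\le b\le1/2$, we get
\[
P_k^2\ge(1-C/\ell)e^{-2\tau_k}\quad\text{for }k\ge p,
\qquad\text{and in particular}\quad P_p^2\ge c\ell^{-2}.
\]
There are three cases.

If $p=\theta$, the second term of \eqref{calE} is at least $c\ell^2/T$.

If $p>\theta$ and $b_{p-1}>\ell^{-2}$, then $\mathcal E\ge b_{p-1}^2P_p^2\ge c\ell^{-6}\ge\ell^2/T$.

If $p>\theta$ and $b_{p-1}\le\ell^{-2}$, then minimality of $p$ gives $\tau_p\ge\log\ell-\ell^{-2}$. The sum $\sum_{k\ge p}b_k\tau_ke^{-2\tau_k}$ is a Riemann sum of mesh at most $\ell^{-2}$ for $\int_0^{\tau_p}\tau e^{-2\tau}d\tau$. The integrand is $1$-Lipschitz, so the sum is at least $1/4-C/\ell$. By the Cauchy--Schwarz inequality,
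\[
\mathcal E\ge(1-C/\ell)\sum_{k\ge p}b_k^2e^{-2\tau_k}\ge\frac{1-C/\ell}{16M(\nu)}.
\]

In every case,
\[
T\mathcal E(\nu,\theta)\ge\big(C\ell^{-2}+16(1+C/\ell)M(\nu)/T\big)^{-1}.
\]
The right side does not depend on $\theta$. By Jensen's inequality and \eqref{meanM}, its mean is at least $(C\ell^{-2}+4(1+C/\ell)/w)^{-1}\ge w/4-C$.
\end{proof}

\section{Stochastic Gradient Descent with Checkpoints}\label{sec:main}
\subsection{The Optimal Rate Constant}
Throughout this section, $\ell=\ell_{m+1}$.

\begin{theorem}\label{thm:main}
For all $\kappa\ge2$, $m\ge0$ and $T\ge\kappa\log^4\kappa$,
\[
\frac\ell4-C\log\ell\ \le\ R_m^{\mathrm{info}}\ \le\ R_m^{\mathrm{loss}}\ \le\ \frac\ell4+C\log\ell .
\]
The upper bound is attained by a deterministic rule.
\end{theorem}

The examples for this lower bound have dimension at most nine. Their noise is Gaussian, with a covariance that depends on the point when $m\ge1$. The next theorem gives up the factor $1/4$ in exchange for the simplest noise and an arbitrary output.

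\begin{theorem}\label{thm:iid}
Let $T\ge\kappa\log^4\kappa$ and $\ell\ge\ell_*$. Take any informed rule with $m$ checkpoints, and any estimate $\hat x$ computed from its seed and its final record. There is a problem on $\R^7$, with i.i.d.\ noise of law $N(0,\sigma^2I/7)$, on which
\[
\E|\hat x-x^*|^2\ge c\,\ell\,\frac{\sigma^2}{\mu^2T}.
\]
\end{theorem}

\begin{corollary}
Let $T\ge\kappa\log^4\kappa$. With $m=\log^*\kappa$ we have $R_m^{\mathrm{loss}}\le C$. Conversely, if $R_m^{\mathrm{info}}\le K$ with $K\ge2$, then $m\ge\log^*\kappa-\log^*K-C$.
\end{corollary}
\begin{proof}
In the first case $\ell=2$. In the second, Theorem~\ref{thm:main} gives $\ell_{m+1}\le CK$, so $\log^*\kappa\le m+1+\log^*(CK)$.
\end{proof}

\begin{remark}
If no lower bound on $\mu$ is known and $T$ is large, take $\kappa=T/\log^4T$. Then $\log^*T$ evaluations give a bounded rate constant for all $\mu\ge L\log^4T/T$.
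\end{remark}

\begin{remark}
The hard problems depend on $T$. So Theorem~\ref{thm:iid} does not conflict with the asymptotic efficiency of averaging on a fixed problem \cite{PJ92}.
\end{remark}

We prove the upper bound first. The lower bounds then follow from a family of nested wells and an estimate of the probability of entering them.

\subsection{Basic Inequality}
An \emph{epoch} of height $h\in(0,1]$ and length $N$ uses the rates $h_k=h(N-k)/N$ for $0\le k<N$. The following estimate is known in this or similar form \cite{SZ13,ZG23,DCMM23}. We include the short proof.

\begin{lemma}\label{lem:epoch}
After one epoch,
\[
\Delta_N\le\min\Big\{1,\frac{2}{\mu hN}\Big\}\Delta_0+2h .
\]
\end{lemma}
\begin{proof}
Let $z$ be determined by time $k$. Smoothness and convexity give
\[
f(x_{k+1})-f(z)\le\nabla f(x_k)\cdot(x_{k+1}-z)+\tfrac12|x_{k+1}-x_k|^2 .
\]
Substitute $h_k\nabla f(x_k)=x_k-x_{k+1}-h_ke_k$. Since $h_k\le1$ and $\E[e_k\cdot(x_{k+1}-z)]=-h_k$, we obtain
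\begin{equation}\label{onestep}
h_k\E[f(x_{k+1})-f(z)]\le\tfrac12\E|x_k-z|^2-\tfrac12\E|x_{k+1}-z|^2+h_k^2 .
\end{equation}
With sums over $k\le i<N$, define
\[
\tau_k=\sum h_i,\qquad Q_k=\sum h_i^2,\qquad S_k=\frac1{\tau_k}\sum h_i\,\E f(x_{i+1}).
\]
Summing \eqref{onestep} from time $k$ with $z=x_k$ gives $S_k-\E f(x_k)\le Q_k/\tau_k$. Thus, for $1\le k<N$,
\[
S_k-S_{k-1}=\frac{h_{k-1}}{\tau_{k-1}}\big(S_k-\E f(x_k)\big)\le Q_k\Big(\frac1{\tau_k}-\frac1{\tau_{k-1}}\Big).
\]
For $z\in\{x_0,x^*\}$, summing \eqref{onestep} from time $0$ gives $S_0-\E f(z)\le(\frac12\E|x_0-z|^2+Q_0)/\tau_0$. Add these inequalities and use $S_{N-1}=\E f(x_N)$:
\[
\E[f(x_N)-f(z)]\le\frac{\E|x_0-z|^2}{2\tau_0}+\sum_{k<N}\frac{h_k^2}{\tau_k}\le\frac{\E|x_0-z|^2}{hN}+2h .
\]
The last step uses $2\tau_0\ge hN$ and $h_k^2/\tau_k\le2h/N$. The two choices of $z$, together with \eqref{sandwich}, give the claim.
\end{proof}

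\subsection{The Upper Bound}
Given a bound $D$ on the gap, we run $J$ epochs of length $N$ with heights
\begin{equation}\label{HLR}\tag{HLR}
\min\{1,H_i\},\qquad H_i=2^{-i}D/8,\qquad 0\le i<J .
\end{equation}
The first height is proportional to the gap, as in \eqref{SPLR}. If $D=0$, all rates are zero.

\begin{lemma}\label{lem:halve}
If $\Delta_0\le D$ and $N\ge8/\mu$, then \eqref{HLR} gives
\[
\Delta_{JN}\le2^{-J}D+\frac{96}{\mu N}.
\]
\end{lemma}
\begin{proof}
We may assume $D>0$. Let $I$ be the least $i\ge0$ with $H_i<8/(\mu N)$. For $i<\min\{I,J\}$, Lemma~\ref{lem:epoch} gives $\Delta_{(i+1)N}\le\Delta_{iN}/4+2H_i$. By induction, $\Delta_{iN}\le8H_i$ for $i\le\min\{I,J\}$. This proves the claim if $J\le I$. Otherwise each remaining epoch adds at most $2H_i$, so $\Delta_{JN}\le12H_I<96/(\mu N)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Suppose first that $\ell\ge\ell_*$. Then $\ell_j=e^{\ell_{j+1}}$ for $j\le m$. Start with $n_0=\lceil T/\ell\rceil$ steps of the schedule in Lemma~\ref{lem:warm}.

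If $m\ge1$, continue with $m$ stages. Put
\[
D_0=2\kappa^2/n_0,\qquad B_0=2\kappa^2\ell,\qquad B_j=\ell_j\ell_{j+1}\quad(1\le j\le m).
\]
Stage $j$ runs \eqref{HLR} with
\[
D=D_{j-1},\qquad J=\lceil\log_2B_{j-1}\rceil,\qquad N=\lceil100T/B_j\rceil .
\]
It ends at checkpoint $t_j$, where we read $D_j=f(x_{t_j})-f^*$. The number $D_0$ is known in advance, so the initial steps and stage $1$ form a single block. Also $N\ge8\kappa$, because $T\ge\kappa\ell_1^4$.

We claim that $\E D_j\le B_j/(\mu T)$. This is clear for $j=0$, and $\Delta_{n_0}\le D_0$ by Lemma~\ref{lem:warm}. Applying Lemma~\ref{lem:halve}, conditionally on the past when $j\ge2$, we get
\[
\E D_j\le\frac{\E D_{j-1}}{B_{j-1}}+\frac{0.96B_j}{\mu T}\le\frac{1+0.96B_j}{\mu T}\le\frac{B_j}{\mu T}.
\]
Stage $j$ takes at most $C\ell_jT/B_j=CT/\ell_{j+1}$ steps. These numbers sum to at most $CT/\ell$, so $n\ge(1-C/\ell)T$ steps remain.

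For the remaining steps use Lemma~\ref{lem:exp} with $\delta=1/\ell$ and $B=\ell_m\ell$. Take $D=D_m$ if $m\ge1$, and $D=2\kappa/n_0$ if $m=0$. The hypothesis on $u_0$ holds by \eqref{sandwich} and by Lemma~\ref{lem:warm}, respectively. Moreover
\[
\mu\delta n\ge\ell_1^4/(2\ell)\ge4\ell^2\ge\log^2B .
\]
In both cases $\E D\le2B/(\mu T)$, and $\log B=\ell+\log\ell$. Therefore
\[
\mu^2Tu_T\le(1+C/\ell)\frac{\ell+\log\ell}4+12\le\frac\ell4+C\log\ell .
\]

Now suppose that $\ell<\ell_*$. If $\ell_1<\ell_*$, then $\kappa$ is bounded and Lemma~\ref{lem:warm} gives $\mu^2Tu_T\le4\kappa\le C$. Otherwise use only $m'$ checkpoints, where $m'$ is the largest index with $\ell_{m'+1}\ge\ell_*$. Since $\ell_{m'+1}<e^{\ell_*}$, the rate constant is again bounded.
\end{proof}

\subsection{Nested Wells}\label{sec:wells}
We now work in $\R^7$ with i.i.d.\ noise of law $N(0,I/7)$. Let $G$ be the radial function with $G(0)=0$ whose derivative at radius $\rho$ is
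\[
0\ \text{ on }[0,\tfrac14],\qquad 3\rho-\tfrac34\ \text{ on }[\tfrac14,\tfrac12],\qquad \tfrac34\ \text{ on }[\tfrac12,\tfrac34],\qquad \rho\ \text{ on }[\tfrac34,\infty).
\]
Then $G$ is convex and $3$-smooth, and $|\nabla G(x)|\le\frac32|x|$. It vanishes on $\Ball(1/4)$. Integrating the derivative shows that it equals $|x|^2/2$ for $|x|\ge3/4$.

Take curvatures $1/10\ge\lambda_1\ge\lambda_2\ge\dots>0$ and slopes $s_j\in(0,1]$. Assume that the radii $r_j=s_j/\lambda_j$ satisfy $r_{j+1}\le r_j/4$. Define
\begin{equation}\label{wells}
F_j(x)=\frac{\lambda_j}2|x|^2+\sum_{i<j}(\lambda_i-\lambda_{i+1})\,r_i^2\,G(x/r_i).
\end{equation}
This function is $\lambda_j$-strongly convex and $\frac3{10}$-smooth, with minimum value $F_j(0)=0$. It equals $\lambda_j|x|^2/2$ on $\Ball(r_{j-1}/4)$, and everywhere if $j=1$. The key property is
\begin{equation}\label{agree}
F_{j+1}=F_j\quad\text{outside }\Ball(r_j).
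\end{equation}
So a run that has not entered $\Ball(r_j)$ carries no information about $\lambda_{j+1}$.

The next lemma bounds the progress that one step can make towards $\Ball(r_j)$. The bound is small unless $\lambda_jh$ is comparable to $s_j^2$.

\begin{lemma}\label{lem:drift}
Let $V(x)=(1+|x|^2/r_j^2)^{-2}$. Let $x_+$ be the result of one step of \eqref{SGD} on $F_j$, from any point $x$ and with any rate $h\ge0$. Then
\[
\E V(x_+)-V(x)\le C\Big(\min\Big\{\lambda_jh,\frac{s_j^4}{\lambda_jh}\Big\}+s_j^4+\sum_{i<j}s_i^2\frac{r_j^4}{r_i^4}\Big),
\]
where the minimum is $0$ if $h=0$.
\end{lemma}
\begin{proof}
Write $r,\lambda,s$ for $r_j,\lambda_j,s_j$. In dimension seven, the function $Y(x,t)=(r^2+|x|^2+t)^{-2}$ satisfies
\[
\tfrac12\Delta_xY=-14Y^{3/2}+12|x|^2Y^2\le-2Y^{3/2}=\partial_tY .
\]
It is therefore a supersolution of the heat equation, with bounded derivatives. By It\^o's formula, $\E Y(x+\sqrt t\,\xi,0)\le Y(x,t)$ for a standard Gaussian vector $\xi$.

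Put $\rho=|x|$, $\gamma=|\nabla F_j(x)|$ and $W=r^2+\rho^2$. Taking $t=h^2/7$ gives
\begin{equation}\label{heat}
\E V(x_+)\le V(x)(W/W_+)^2,\qquad W_+=r^2+(\rho-h\gamma)^2+h^2/7 .
\end{equation}
Minimizing over $h$ shows that $W_+\ge r^2+\rho^2/(1+7\gamma^2)\ge W/(1+7\gamma^2)$. Since $V(x)\le r^4/\rho^4$, for $\rho>0$ we have
\begin{equation}\label{crude}
\E V(x_+)-V(x)\le\frac{r^4}{\rho^4}(14\gamma^2+49\gamma^4).
\end{equation}

Suppose that $\rho>r_i/4$ for some $i<j$, and take the least such $i$. By \eqref{wells}, $\gamma\le\frac32\lambda_i\rho$. So the right side of \eqref{crude} is at most $C(s_i^2+s_i^4)r^4/r_i^4$, and $s_i\le1$.

Otherwise $\gamma=\lambda\rho$, and we prove two bounds. First, if $\lambda h\le1/2$, then $W_+\ge(1-\lambda h)^2W$, and \eqref{heat} bounds the increment by $30\lambda h$. The same bound is trivial for $\lambda h>1/2$, because $0\le V\le1$. Second, let $h>0$. We have $W_+\ge W-2\lambda h\rho^2+h^2/7$, so the increment is nonpositive unless $\rho^2\ge h/(14\lambda)$. In that case \eqref{crude} bounds it by $196s^4/(\lambda h)+49s^4$.
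\end{proof}

\begin{lemma}\label{lem:avoid}
Fix all the parameters of $F_j$ other than $\lambda_j$, and fix $s_j$. Let $\log\lambda_j$ be uniform on an interval of length $w$, on which the assumptions on the curvatures and radii hold. Run $n$ steps of \eqref{SGD} on $F_j$, with deterministic rates that do not depend on $\lambda_j$, from a point $x_0\neq0$ that may depend on $\lambda_j$. The probability of visiting $\Ball(r_j)$ is at most
\[
C\,\E\Big[\frac{r_j^4}{|x_0|^4}+\frac{ns_j^2}{w}+ns_j^4+n\sum_{i<j}s_i^2\frac{r_j^4}{r_i^4}\Big].
\]
\end{lemma}
\begin{proof}
Condition on $\lambda_j$, and stop the run at its first visit to $\Ball(r_j)$, where $V\ge1/4$. By optional stopping, the probability of a visit is at most four times the sum of $V(x_0)$ and the $n$ bounds from Lemma~\ref{lem:drift}. Now average over $\lambda_j$, using
\[
\int_0^\infty\min\Big\{\lambda h,\frac{s^4}{\lambda h}\Big\}\frac{d\lambda}{\lambda}=2s^2\qquad(h>0).\qedhere
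\]
\end{proof}

The minimizer can also be moved inside the innermost ball. Fix a smooth function $\phi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

\begin{lemma}\label{lem:shift}
Consider an informed rule run on $F_j$, whose parameters and starting point may be random. Assume that $\lambda_j\ge2/\kappa$, $|x_0|>r_j$ and $F_j(x_0)\le1$, and that $s_j$ is deterministic. Suppose that the run stays outside $\Ball(r_j)$ up to time $n$ with probability at least $p$. Then, for any estimate $\hat x$ computed from the seed and the record at time $n$, some problem with the same noise has $\mu^2\E|\hat x-x^*|^2\ge c\,p\,s_j^2$.
\end{lemma}
\begin{proof}
Write $r=r_j$ and $\lambda=\lambda_j$. For a unit vector $v$ and a small universal constant $a>0$, put
\[
F^\pm(x)=F_j(x)+\lambda r^2\phi(|x|/r)\Big(\frac{a^2}2\mp\frac{a\,v\cdot x}r\Big).
\]
The Hessian of the added term has norm at most $Ca\lambda\le\lambda/2$. So $F^\pm$ is $1$-smooth and $\mu$-strongly convex with $\mu=\lambda/2$. On $\Ball(r/2)$ it equals $\frac\lambda2|x\mp arv|^2$. Hence its minimum value is $0$, attained at $\pm arv$.

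Outside $\Ball(r)$ both functions equal $F_j$. Use the same seed and noise in the three runs. On the event in the hypothesis they have the same record, and so the same $\hat x$. The average of $\mu^2|\hat x\mp arv|^2$ over the two signs is at least $\mu^2a^2r^2=a^2s_j^2/4$. Averaging over the parameters completes the proof.
\end{proof}

\subsection{The Lower Bounds}
We may assume that $\ell\ge\ell_*$, since otherwise the lower bound in Theorem~\ref{thm:main} is trivial. Let $U_1,\dots,U_{m+1}$ be independent and uniform on $[0,1]$. Put
\[
\lambda_0=\tfrac1{10},\qquad\lambda_j=\lambda_{j-1}e^{-U_j\ell_j/20},\qquad s_j^2=A_j/T,
\]
where $A_j=\ell_j/\ell_{j+1}$ for $j\le m$ and $A_{m+1}=\eta\ell$. Here $\eta\in(0,1)$ is a small universal constant, chosen before $\ell_*$, so that $1\le A_j\le\ell_j$. For all values of the $U_j$,
\begin{equation}\label{params}
\lambda_{m+1}\ge\tfrac1{10}\kappa^{-1/10},\qquad
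\frac{r_{j+1}}{r_j}\le\ell_{j+1}\,\ell_j^{-1/2+1/20}\le\ell_j^{-2/5}\quad(1\le j\le m).
\end{equation}
Start at a point $x_0$ on the first axis with $|x_0|^2=1/\lambda_1$. Then $r_1^2/|x_0|^2\le\ell_1\kappa/T\le\ell_1^{-3}$, and $F_j(x_0)=1/2$ for every $j$.

Fix an informed rule. Let \emph{run $j$} be its run on $F_j$, with the same seed and noise for all $j$. Let $\Omega_0$ be the sure event. Let $\Omega_j$ be the event that $\Omega_{j-1}$ occurs and that run $j$ stays outside $\Ball(r_j)$ up to its time $t_j$.

\begin{lemma}\label{lem:nested}
We have $\Prob(\Omega_m)\ge1-C/\ell$ and $\Prob(\Omega_{m+1})\ge1/2$.
\end{lemma}
\begin{proof}
Let $j\ge2$. On $\Omega_{j-1}$, property \eqref{agree} and induction on time show that runs $j-1$ and $j$ have the same record up to $t_{j-1}$. So they choose the same block $j$. Condition on $U_1,\dots,U_{j-1}$, the seed, and the noise before $t_{j-1}$ in run $j-1$. This determines $\Omega_{j-1}$ and, on that event, block $j$. The variable $U_j$ is still uniform, and the later noise is still i.i.d. For $j=1$ we condition on the seed alone.

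Apply Lemma~\ref{lem:avoid} to block $j$, with $n\le T$ and $w=\ell_j/20$. Its first term is at most $\ell_1^{-6}$ if $j=1$. If $j\ge2$, it is at most $(r_j/r_{j-1})^4\le\ell_{j-1}^{-8/5}$. The second term is at most $20A_j/\ell_j$, and the third is at most $\ell_1^2/T$. By \eqref{params}, the last is at most
\[
\sum_{i<j}A_i\,\ell_i^{-8/5}\le\sum_{i<j}\ell_i^{-3/5}\le C/\ell_j .
\]
Therefore $\Prob(\Omega_{j-1}\setminus\Omega_j)\le CA_j/\ell_j$. The sum over $j\le m$ is $C\sum_{j\le m}1/\ell_{j+1}\le C/\ell$. The term $j=m+1$ is $C\eta$, which is at most $1/4$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Apply Lemma~\ref{lem:shift} with $j=m+1$, $n=T$ and $p=1/2$, and use $s_{m+1}^2=\eta\ell/T$.
\end{proof}

To obtain the factor $1/4$, we replace the last well by a quadratic in two new variables. This allows a wider range of hidden curvatures.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
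Put $w=\ell-7\log\ell$, and note that $T\ge\kappa\ge e^\ell$.

For $m=0$, let $\log\nu$ be uniform on $[-w,0]$. Take $f(z,y)=\frac\nu2((z-z^*)^2+y^2)$ with $z^*=\nu^{-1/2}$. Start at the origin, with $N(0,1)$ noise in the variable $y$. Then $\mu=\nu\ge1/\kappa$ and $(\nu z^*)^2\ge\ell^4/T$. Given the seed and $\nu$, we have $\nu^2u_T\ge\mathcal E(\nu,0)$, and Lemma~\ref{lem:last} gives the claim.

Now let $m\ge1$, and write $\lambda=\lambda_m$ and $r=r_m$. Let $\nu=\lambda e^{-wU}$, with a new independent uniform variable $U$. Put $Z=r\sqrt{\lambda/\nu}$ and $a=1/\ell$. On $\R^7\times\R\times\R$, define
\[
f(x,z,y)=F_m(x)+\frac\nu2(z^2+y^2)+\lambda r^2\,\phi(|x|/r)\,\phi(z/Z)\Big(\frac{a^2}2-\frac{az}Z\Big).
\]
Since $\lambda r^2=\nu Z^2$, the Hessian of the last term in $(x,z)$ lies between $\pm Ca\operatorname{diag}(\lambda I,\nu)$. So $f$ is $1$-smooth and $\mu$-strongly convex with $\mu=(1-C/\ell)\nu$. By \eqref{params} and $e^w\le\ell_m\le\log\kappa$, we have $\mu\ge1/\kappa$. For $|x|\le r/2$ and $|z|\le Z/2$,
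\[
f=\frac\lambda2|x|^2+\frac\nu2\big((z-z^*)^2+y^2\big),\qquad z^*=aZ .
\]
Hence $f^*=0$ and the minimizer is $(0,z^*,0)$. Using $A_m=\ell_m/\ell$ and $\nu/\lambda\ge\ell^7/\ell_m$, we get
\begin{equation}\label{offset}
(\nu z^*)^2=\frac{a^2A_m}{T}\,\frac\nu\lambda\ge\frac{\ell^4}T .
\end{equation}

Start at $(x_0,0,0)$. At points with $|x|>r$ and $z=y=0$, let the noise be $N(0,I/7)$ in the variable $x$. At all other points, let it be $N(0,1)$ in the variable $y$.

Until $x_k$ enters $\Ball(r)$, we have $z_k=y_k=0$, and the record is that of $F_m$ padded with zeros. The given rule thus induces a rule on $\R^7$, to which Lemma~\ref{lem:nested} applies. On $\Omega_m$, the last block does not depend on $U$. Condition on $U_1,\dots,U_m$, the seed, and run $m$ up to $t_m$, and assume that $\Omega_m$ occurs.

Let $\theta$ be the first time $k\ge t_m$ with $|x_k|\le r$, or $T$ if there is none. Then $z_\theta=y_\theta=0$. Almost surely the noise acts on $y$ at every step from $\theta$ onward. Indeed, a zero rate leaves the point unchanged, and a positive rate makes $y\ne0$ almost surely. So $y_{k+1}=(1-\nu h_k)y_k-h_k\xi_k$ for $k\ge\theta$, with independent standard Gaussians $\xi_k$.

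Next, if $0\le z_k\le z^*$ and $\nu h_k\le1$, then
\[
z_{k+1}=(1-\nu h_k)z_k+\nu h_k\,\phi(|x_k|/r)\,z^* .
\]
It follows that $0\le z_{k+1}\le z^*$ and $z^*-z_{k+1}\ge(1-\nu h_k)(z^*-z_k)$.

Together with \eqref{offset}, these two recursions give
\[
\nu^2\,\E\big[y_T^2+(z_T-z^*)^2\ \big|\ \nu,\ \text{the run up to }\theta\big]\ge\mathcal E(\nu,\theta-t_m),
\]
where $\mathcal E$ is formed from the rates of the last block. Lemma~\ref{lem:last} bounds the minimum over all values of $\theta$, so it applies although $\theta$ is random. Averaged over the problems we have constructed,
\[
\E[\mu^2Tu_T]\ge(1-C/\ell)^2\,\Prob(\Omega_m)\Big(\frac w4-C\Big)\ge\frac\ell4-C\log\ell .\qedhere
\]
\end{proof}

\section{Comparison with the Polyak Guarantee}\label{sec:any}
The bound \eqref{OP} holds at every iteration, whereas Theorem~\ref{thm:main} concerns the final one. The stronger guarantee needs more checkpoints, though still far fewer than \eqref{SPLR} uses. Consider the requirement that, on every problem,
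\begin{equation}\label{anytime}
\E|x_k-x^*|^2\le\frac{K\sigma^2}{\mu^2k}\qquad\text{for all }\sqrt T\le k\le T .
\end{equation}

\begin{theorem}\label{thm:any}
Let $T\ge\kappa^4$. There is a loss rule with at most $\log_2T$ checkpoints that satisfies \eqref{anytime} with a universal constant $K$. If an informed rule with $m$ checkpoints satisfies \eqref{anytime} with $K\ge1$, then
\[
\min\Big\{\log\kappa,\frac{\log T}{m+1}\Big\}\le CK .
\]
In particular, $m+1\ge\log T/(CK)$ whenever $\log\kappa>CK$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} For $i=0,1,\dots$, run \eqref{HLR} with $J=2$, $N=N_i=\lceil8\kappa\rceil2^i$ and $D=D_i$, and stop at time $T$. Here $D_0=1$, and $D_i$ is the gap read at the start of stage $i\ge1$. Stage $i\ge1$ starts after time $2^i$, so there are at most $\log_2T$ checkpoints. Lemma~\ref{lem:halve} and induction give
\[
\E D_i\le4^{-i}+\frac{384}{\mu N_i}.
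\]
During stage $i$ the rates are at most $\min\{1,D_i/8\}$. So \eqref{contract} preserves the conditional bound $u_k\le2D_i/\mu$. Every time $k$ in this stage has $k\le4N_i$. Hence
\[
\mu^2ku_k\le8\,(N_i4^{-i}+384),\qquad N_i4^{-i}=N_0^2/N_i\le C\kappa^2/k .
\]
This is bounded for $k\ge\sqrt T\ge\kappa^2$.

\emph{Lower bound.} Let $\Lambda$ be the minimum in the statement. We may assume that it exceeds a large universal constant. Put
\[
Q=\lceil e^{\Lambda/10}\rceil,\qquad k_i=\lceil\sqrt T\rceil Q^i\quad(0\le i\le2m+2).
\]
These times are at most $T$, since $Q^{2m+2}\le T^{1/4}$. Run the rule on $F_1$, with $\lambda_1=1/10$ and $|x_0|=1$. At most $m$ of the $2m+2$ intervals $(k_i,k_{i+1}]$ contain a checkpoint. So one of them, say $(n,n']$, contains none with probability at least $1/2$.

Take $s_1^2=\eta/n$, for a small universal constant $\eta$. Whatever the rate, the increment in Lemma~\ref{lem:drift} with $j=1$ is at most $Cs_1^2$. By optional stopping, the run visits $\Ball(r_1)$ by time $n$ with probability at most $C(r_1^4+ns_1^2)\le C\eta\le1/4$. Thus, with probability at least $1/4$, there is no such visit and no checkpoint in $(n,n']$. This event is determined at time $n$. On it, the rates $h_n,\dots,h_{n'-1}$ are already fixed.

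Now let $s_2^2=\eta\Lambda/n'$ and $\lambda_2=\lambda_1e^{-wU}$, with $w=\Lambda/200$ and $U$ uniform on $[0,1]$. Then $\lambda_2\ge2/\kappa$ and $r_2/r_1\le e^w\sqrt{\Lambda/Q}\le1/4$. On the event above, the run on $F_2$ agrees with the run on $F_1$ up to time $n$, by \eqref{agree}. So its rates up to time $n'$ do not depend on $U$. By Lemma~\ref{lem:avoid}, its conditional probability of visiting $\Ball(r_2)$ by time $n'$ is at most
\[
C\big(\eta+\Lambda^2e^{4w}/Q\big)\le1/2 .
\]
Lemma~\ref{lem:shift}, with $j=2$, $p=1/8$ and $\hat x=x_{n'}$, gives a problem with $\mu^2n'u_{n'}\ge c\Lambda$. Hence $K\ge c\Lambda$.
\end{proof}

\end{document}
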